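# Regularized Tyler's Estimator with Convex Structure: Uniqueness Thresholds and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the Kullback–Leibler regularized Tyler's scatter estimator under a convex structure constraint that contains the shrinkage target. Without a constraint, the estimator is unique as soon as it exists. For $N$ samples in general position in dimension $K$ and shrinkage weight $\alpha$, this means $N>K/(1+\alpha)$. We determine how much shrinkage keeps the stationary point unique under every such constraint. For all samples at once, the necessary and sufficient condition is $\alpha\ge K\cos^3\big(\frac13\arccos(1-\frac2K)\big)$. For a given sample, we locate the transition up to an explicit additive error. For elliptical samples with scatter proportional to the target and $1\ll N\ll K^2$, the requirement is asymptotically $N>K^2/(2\alpha^2)$. When uniqueness holds, majorization-minimization finds the global minimizer. When the estimator exists but uniqueness fails, and the data are rational, computing the optimal cost to high accuracy is NP-hard over polytopes that contain the target and are described with auxiliary variables.

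## I. Introduction

Tyler's estimator [2] is a standard tool for estimating scatter from heavy-tailed data. When samples are scarce, it is usually either shrunk towards a target or restricted to a structured set.

Shrinkage alone is well understood. Following Wiesel [3], Sun, Babu and Palomar [1] gave the exact existence condition for two penalized Tyler's estimators; see also [4], [5]. They showed that the same condition gives uniqueness and global convergence of a majorization-minimization (MM) algorithm. They also gave an MM algorithm for an arbitrary convex structure constraint. They noted that uniqueness is then not guaranteed, and left the combination of structure and shrinkage open.

Later work on structure has taken three routes. MM algorithms approach the set of stationary points, and appear in simulations to have a single limit [6]. A convex relaxation avoids local minima by changing the estimator [7]. For geodesically convex constraints, Yi and Tyler [8] prove well-posedness and convergence, but an ordinary convex set need not be geodesically convex.

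In this paper we ask how far the guarantees of [1] extend to ordinary convex constraints. Say that property (U) holds if the KL-penalized cost has exactly one stationary point on every closed convex set containing the target. Assuming that the unconstrained estimator exists, we prove the following.

1. For every sample, (U) holds if $\alpha\ge r/\sqrt2+17\kappa$ and fails if $\alpha\le r/\sqrt2-17\kappa$. Here $r=\|M_0-I\|_F$ and $\kappa=\|M_0\|_2$, where $M_0$ is the spatial sign covariance matrix of the target-whitened data, scaled to trace $K$ (Theorem 6).
2. For elliptical samples with scatter proportional to the target and $1\ll N\ll K^2$, the transition is therefore at $\alpha\sim K/\sqrt{2N}$ (Corollary 7). Below it, and for $\alpha\gg1+K/N$, failure occurs on a constraint that is fixed in advance and true for the population (Theorem 13).
3. (U) holds for all samples if and only if $\alpha\ge K\cos^3\big(\frac13\arccos(1-\frac2K)\big)$. This is strictly above the corresponding existence threshold $K-1$ (Theorem 9).
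4. Whenever (U) fails, some constraint has a continuum of global minimizers. For rational data, high-accuracy minimization over polytopes given with auxiliary variables is then NP-hard (Theorem 11).

The closest earlier analysis that we know is by Zwiernik, Uhler and Richards [9]. They showed that the Gaussian log-likelihood with sample covariance $S$ is strictly concave on $0\prec\Sigma\prec2S$, and studied when this region contains the maximizer for a given linear model. Their factor of two reappears in our construction. We control all stationary points and obtain matching lower bounds.

Three other ideas are borrowed. The second-order test along level sets is classical for quasiconvex functions [10]. Deducing uniqueness from the nondegeneracy of all stationary points is in the spirit of [11]. Our hardness reduction adapts [12], [13].

The paper is organized as follows. Section II states the problem. Section III proves the thresholds. Section IV treats algorithms and hardness, Section V gives examples, and Section VI concludes.

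### Notation

$\mathbb S_{++}^K$ is the cone of positive definite matrices, and $K\ge2$. For symmetric matrices, $\langle A,B\rangle=\operatorname{Tr}(AB)$. The Frobenius norm, spectral norm and condition number are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\operatorname{cond}(\cdot)$. We write $L'(\Sigma;X)$ and $L''(\Sigma;X)$ for the first two derivatives of $t\mapsto L(\Sigma+tX)$ at zero. Our $\alpha$ is the $\alpha_0$ of [1].

## II. Structure Constrained Shrinkage Estimation

Given nonzero samples $x_1,\dots,x_N\in\mathbb R^K$, a target $T\succ0$ and $\alpha>0$, the cost function is

$$
L(\Sigma)=(1+\alpha)\log\det\Sigma+\frac KN\sum_{i=1}^N\log(x_i^T\Sigma^{-1}x_i)+\alpha\operatorname{Tr}(\Sigma^{-1}T).\tag{1}
$$

Let $P_N(S)$ be the proportion of samples in $S$. The existence condition is

$$
P_N(S)<\frac{(1+\alpha)\dim S}{K}\quad\text{for every nonzero proper subspace }S.\tag{2}
$$

We use the following result [1, Theorems 3, 10 and 11]: *under (2), the sublevel sets of $L$ are compact subsets of $\mathbb S_{++}^K$, and the gradient of $L$ vanishes only at its unique global minimizer.* For samples in general position, (2) reads $\alpha>K/N-1$.

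Call $\mathcal C\subseteq\mathbb S_{++}^K$ *admissible* if it is convex, relatively closed and contains $T$. A point $\Sigma\in\mathcal C$ is *stationary* if $L'(\Sigma;Y-\Sigma)\ge0$ for all $Y\in\mathcal C$. The property under study is

> **(U)** Every admissible set has exactly one stationary point.

The constrained MM algorithm of [1, Section IV-C] iterates the map

$$
\Psi(A)=\arg\min_{\Sigma\in\mathcal C}\Big\{(1+\alpha)\operatorname{Tr}(A^{-1}\Sigma)+\frac KN\sum_i\frac{x_i^T\Sigma^{-1}x_i}{x_i^TA^{-1}x_i}+\alpha\operatorname{Tr}(\Sigma^{-1}T)\Big\}.\tag{3}
$$

The surrogate is strictly convex, and it is coercive locally uniformly in $A$. Up to a constant, it majorizes $L$ and is tangent to $L$ at $A$. Hence $\Psi:\mathcal C\to\mathcal C$ is continuous, its fixed points are the stationary points, and it strictly decreases $L$ elsewhere. Under (2), every orbit therefore has limit points, and all of them are stationary. Convexity of the surrogate also gives $L\le L(A)$ on the whole segment from $A$ to $\Psi(A)$.

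The substitution $x_i\to T^{-1/2}x_i$, $\Sigma\to T^{-1/2}\Sigma T^{-1/2}$ changes $L$ by a constant and preserves convexity. We take $T=I$ unless stated otherwise.

## III. Uniqueness under Convex Structure

For $\Sigma\succ0$, put $W=\Sigma^{-1}$, $\Delta=I-W$ and

$$
u_i=\frac{W^{1/2}x_i}{\|W^{1/2}x_i\|},\qquad M=M(\Sigma)=\frac KN\sum_iu_iu_i^T,\qquad D=M-I,\qquad Q=2\alpha\Delta-D.
$$

At $\Sigma=I$, we write $s_i,M_0,D_0$ for $u_i,M,D$. Define

$$
r=\|D_0\|_F,\qquad\kappa=\|M_0\|_2.
$$

Since $M\succeq0$ and $\operatorname{Tr}M=K$, we have $\kappa\ge1$, $\|D_0\|_2\le\kappa$ and $\|D\|_F^2\le K(K-1)$. Also $M\preceq W^{1/2}M_0W^{1/2}/\lambda_{\min}(W)$, so $\|M\|_2\le\kappa\operatorname{cond}(\Sigma)$.

Let $R(\Sigma)=L'(\Sigma;\Sigma-I)$ be the derivative away from the target. Put $\mathcal R=\{R\le0\}$ and $\mathcal R^-=\{R<0\}$. Every stationary point of an admissible set lies in $\mathcal R$.

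**Lemma 1.** *For $X=\Sigma^{1/2}H\Sigma^{1/2}$ with $H$ symmetric,*

$$
L'(\Sigma;X)=\langle\alpha\Delta-D,H\rangle=\tfrac12\langle Q-D,H\rangle,\tag{4}
$$

$$
L''(\Sigma;X)=\langle2M+2\alpha W-(1+\alpha)I,H^2\rangle-\frac KN\sum_i(u_i^THu_i)^2\ \ge\ \langle\alpha I-Q,H^2\rangle,\tag{5}
$$

*with equality if every $u_i$ is an eigenvector of $H$. Moreover,*

$$
R(\Sigma)=\frac{\|Q\|_F^2-\|D\|_F^2}{4\alpha}
=\alpha\|\Delta\|_F^2-\langle D_0,\Delta\rangle+\frac KN\sum_i\frac{s_i^T\Delta^2s_i-(s_i^T\Delta s_i)^2}{1-s_i^T\Delta s_i},\tag{6}
$$

*and each term of the last sum is nonnegative.*

*Proof.* Up to a constant, $L(\Sigma+tX)$ equals

$$
(1+\alpha)\log\det(I+tH)+\frac KN\sum_i\log u_i^T(I+tH)^{-1}u_i+\alpha\langle W,(I+tH)^{-1}\rangle.
$$

Differentiating gives (4) and the identity in (5). The inequality and the final assertion follow from $(u^THu)^2\le u^TH^2u$ for unit vectors $u$.

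The direction $\Sigma-I$ corresponds to $H=\Delta=(Q+D)/(2\alpha)$, which gives the first form of (6). The second follows from $u_i^T\Delta u_i=s_i^T(\Delta-\Delta^2)s_i/(1-s_i^T\Delta s_i)$. ∎

**Lemma 2.** *If $D_0=0$, then $\mathcal R=\{I\}$. Otherwise $\mathcal R^-$ is connected and dense in $\mathcal R$.*

*Proof.* Fix $\Delta\ne0$. By (6), $R((I-t\Delta)^{-1})/t$ is strictly increasing for $t>0$ as long as $t\Delta\prec I$. It tends to $-\langle D_0,\Delta\rangle$ as $t\downarrow0$, locally uniformly in $\Delta$. This proves the first claim.

Let $D_0\ne0$. In the coordinate $\Delta$, the set $\mathcal R^-$ is a union of open segments issuing from zero, whose directions fill the half-space $\langle D_0,\Delta\rangle>0$. Every point of $\mathcal R$ lies in the closure of one of them. To connect two points of $\mathcal R^-$, shrink both by a sufficiently small factor and join them by a segment. ∎

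**Definition 3.** A matrix $\Sigma\succ0$ is a *concave point* if $L'(\Sigma;X)=0$ and $L''(\Sigma;X)<0$ for some $X$.

Under (2), the gradient is nonzero at a concave point. Concave points therefore form an open set, and they persist under small changes of the sample.

**Theorem 4.** *Under (2), property (U) holds if and only if $\mathcal R$ contains no concave point.*

*Proof.* See the Appendix. ∎

The next lemma reduces this criterion to scalar inequalities.

**Lemma 5.** *Let $\Sigma\in\mathcal R$ be a concave point, and let $\|D\|_F/\sqrt2\le a\le\alpha$. In some orthonormal basis, the diagonals $q,d$ of $Q,D$ and some vector $h$ satisfy*

$$
\|q\|,\|d\|\le\|D\|_F,\qquad q_1>a>q_j,\qquad h_1=1>|h_j|\qquad(j>1),
$$

$$
\sum_j(q_j-d_j)h_j=0,\qquad\sum_{j>1}(a-q_j)h_j^2<q_1-a.\tag{7}
$$

*Proof.* By (6), $\|Q\|_F\le\|D\|_F$. Diagonalize the matrix $H$ of a concave direction, and let $h$ list its eigenvalues. Then (4) gives the equality in (7), and (5) gives $\sum_j(q_j-a)h_j^2>0$.

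After reordering and rescaling, $q_1>a$ and $h_1=1$. For $j>1$ we have $q_1+q_j\le\sqrt2\|q\|\le2a$, so $a-q_j\ge q_1-a>0$. The inequality in (7) now forces $|h_j|<1$. ∎

### A. The Threshold for a Given Sample

We first explain the constant informally. The scalar penalty $\log\sigma+1/\sigma$ stops being convex at $\sigma=2$. Raising two eigenvalues to this level permits a nonconvex exchange between them, and adds about $\alpha/2$ to (6). Aligning the rest of $\Delta$ with $D_0$ subtracts up to about $r^2/(4\alpha)$. These amounts balance at $\alpha=r/\sqrt2$.

**Theorem 6.** *For any nonzero samples:*

*(i) if $\alpha\ge r/\sqrt2+17\kappa$, then (2) and (U) hold;*

*(ii) if (2) holds and $\alpha\le r/\sqrt2-17\kappa$, then (U) fails. Indeed, on some three-dimensional linear space containing the target, which may depend on the sample, $L$ has a stationary point that is not a local minimizer.*

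*Proof of (i).* If $P$ is the orthogonal projector onto $S$, then $KP_N(S)\le\langle P,M_0\rangle\le\kappa\dim S$. This gives (2).

Suppose that $\Sigma\in\mathcal R$ is a concave point. By (6), $\|2\alpha\Delta-D_0\|_F\le r$. Hence

$$
\|\Delta\|_F\le r/\alpha\le\sqrt2,\qquad\|\Delta\|_2\le(r+\kappa)/(2\alpha)\le1/\sqrt2.
$$

Thus $\operatorname{cond}(W)<6$. Since $|\log(1-x)|\le1.74|x|$ for $|x|\le1/\sqrt2$, we also have $\|\log W\|_F<2.5$.

Along the path $t\mapsto\Sigma^t$, for any fixed symmetric $H$,

$$
\frac d{dt}u_i^THu_i=u_i^TH(I-u_iu_i^T)(\log W)u_i.
$$

The Cauchy–Schwarz inequality gives $\|\frac d{dt}M(\Sigma^t)\|_F\le\|M(\Sigma^t)\|_2\|\log W\|_F\le2.5\cdot6^t\kappa$. As $\int_0^16^t\,dt<2.8$, we obtain

$$
\|D\|_F\le r+7\kappa\le\sqrt2(\alpha-12\kappa),\qquad\|D\|_2\le6\kappa.
$$

Apply Lemma 5 with $a=\alpha$, and divide $q,d,a$ by $\alpha-12\kappa$. With $\delta=6\kappa/(\alpha-12\kappa)$, we then have $a=1+2\delta$, $|d_j|\le\delta$ and $\|q\|,\|d\|\le\sqrt2$. By (7) and Cauchy–Schwarz,

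$$
\frac{(q_1-d_1)^2}{q_1-a}\le\sum_{j>1}\frac{(q_j-d_j)^2}{a-q_j}.\tag{8}
$$

The left side is at least $q_1^2/(q_1-1)$, because $(1-\delta/q_1)^2\ge1-2\delta/(q_1-1)$.

For the right side, put $\omega=\sqrt{2-q_1^2}<1$, so that $\sum_{j>1}q_j^2\le\omega^2$. Write

$$
\frac1{a-q_j}=1+\frac{q_j-2\delta}{a-q_j}.
$$

The last term is positive only if $q_j>2\delta$, and then $(q_j+\delta)^2(q_j-2\delta)\le q_j^3\le\omega q_j^2$. The right side of (8) is therefore at most $(\omega+\sqrt2)^2+\omega^3/(1-\omega)$. However, $q_1^2+\omega^2=2$ gives

$$
\frac{q_1^2}{q_1-1}-(\omega+\sqrt2)^2-\frac{\omega^3}{1-\omega}
=q_1+\frac2{q_1+\omega}-(2\sqrt2-1)\omega>3-2\sqrt2>0.
$$

This contradicts (8), and Theorem 4 gives (U).

*Proof of (ii).* The hypothesis gives $r>24\kappa$. Since $r^2\le K\kappa^2$, it also gives $K>576$. Put

$$
w=\max\Big\{\frac16,\ \frac12-\frac2{3\alpha}\Big\},\qquad\beta=\alpha+\frac\kappa w,\qquad\theta=\frac K{K-2}.
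$$

Let $P$ be an orthogonal projector of rank two, to be chosen at the end. Put $P^\perp=I-P$, $\tau=\langle P,D_0\rangle\in[-2,2\kappa]$, and

$$
F=P^\perp D_0P^\perp+\frac\tau{K-2}P^\perp.
$$

Then $\operatorname{Tr}F=0$, $\|F\|_2\le2\kappa$, and $\langle D_0,F\rangle=\|F\|_F^2\ge r^2-5\kappa^2$. In particular, $\|F\|_F\ge r-\kappa\ge\sqrt2(\alpha+16\kappa)$.

For $|t|\le1/(2\beta)$, define $\Sigma$ by

$$
\Delta=(1-w)\Big(P-\frac2{K-2}P^\perp\Big)+tF.
$$

Since $\|tF\|_2\le w$, we have $W\succeq wP+(1-w)P^\perp\succeq wI$. Also $WP=wP$, $\operatorname{Tr}\Delta=0$, and

$$
\|\Delta\|_F^2=2\theta(1-w)^2+t^2\|F\|_F^2,\qquad\langle D_0,\Delta\rangle=\theta(1-w)\tau+t\|F\|_F^2.
$$

By (6), $-\langle D_0,\Delta\rangle\le R(\Sigma)\le\beta\|\Delta\|_F^2-\langle D_0,\Delta\rangle$.

At $t=-1/(2\beta)$, the lower bound is at least $16\kappa-2\theta\kappa>0$, since $\beta\le\alpha+6\kappa$. At $t=1/(2\beta)$, the upper bound gives

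$$
4\beta R(\Sigma)<2\theta\big(2\beta(1-w)+1\big)^2-\|F\|_F^2.
$$

Here $2\beta(1-w)+1\le\alpha+10\kappa+\frac73\le\alpha+13\kappa$. This is less than $r/\sqrt2<K-2$, and $\sqrt\theta\le1+1/(K-2)$. The first term is thus at most $2(\alpha+14\kappa)^2$, so $R(\Sigma)<0$. Choose an intermediate $t$ with $R(\Sigma)=0$.

The traceless symmetric matrices supported on the range of $P$ form a two-dimensional space. It contains a nonzero $H$ for which (4) vanishes, and we may scale it so that $H^2=P$. With $X=\Sigma^{1/2}H\Sigma^{1/2}$ and $\pi_i=s_i^TPs_i$, (5) gives

$$
\tfrac12L''(\Sigma;X)\le\langle P,M\rangle-1-\alpha(1-2w),\qquad\langle P,M\rangle=\frac KN\sum_i\frac{w\pi_i}{s_i^TWs_i}.
$$

We now choose $P$, using bounds that do not depend on $t$.

- If $\alpha\ge2$, project onto eigenvectors for the two smallest eigenvalues of $M_0$. Then $\langle P,M\rangle\le\langle P,M_0\rangle\le2$, while $\alpha(1-2w)=4/3$.
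- If $\alpha<2$, then $w=1/6$ and $\langle P,M\rangle\le\frac K{5N}\sum_i\pi_i/(1-\pi_i)$. For uniformly random $P$, each $\pi_i$ has the $\mathrm{Beta}(1,K/2-1)$ law, so $\mathbb E[\pi_i/(1-\pi_i)]=2/(K-4)$. Some $P$ therefore gives $\langle P,M\rangle<1$.

In both cases $L''(\Sigma;X)<0$. Finally, $L'(\Sigma;\Sigma)=\alpha\operatorname{Tr}\Delta=0$. Thus $\Sigma$ is stationary on $\operatorname{span}\{I,\Sigma,X\}$ and is not a local minimizer. The global minimizer on this space is a second stationary point. ∎

**Corollary 7.** *Let $K,N\to\infty$ with $N=o(K^2)$. Let the samples be i.i.d. centered elliptical, with no mass at zero and with scatter $\Sigma_0$ such that $\operatorname{cond}(T^{-1/2}\Sigma_0T^{-1/2})$ stays bounded. Put*

$$
\gamma=\|\mathbb EM_0-I\|_F,\qquad\alpha^\star=\sqrt{\frac{K^2}{2N}+\frac{\gamma^2}2}.
$$

*For each fixed $\varepsilon>0$, with probability tending to one, (U) holds for all $\alpha\ge(1+\varepsilon)\alpha^\star$ and fails whenever $\max\{0,K/N-1\}<\alpha\le(1-\varepsilon)\alpha^\star$. If $\Sigma_0\propto T$, then $\alpha^\star=K/\sqrt{2N}$.*

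*Proof.* Take $T=I$ and let $\Lambda$ bound the condition number. We may write $s_i=\Sigma_0^{1/2}g_i/\|\Sigma_0^{1/2}g_i\|$ with standard Gaussian $g_i$. Then $\bar M=\mathbb EM_0$ has norm at most $\Lambda$, and it equals $I$ if $\Sigma_0\propto I$.

With probability tending to one, $\min_i\|g_i\|^2\ge K/2$ and $\|[g_1,\dots,g_N]\|_2\le2(\sqrt K+\sqrt N)$ [14]. On this event, $\kappa=O(1+K/N)=o(\alpha^\star)$.

Put $Y_i=Ks_is_i^T-\bar M$, so that $\|Y_i\|_F^2=K^2+O(K)$. The squared Hilbert–Schmidt norm of the covariance operator of $Y_1$ is

$$
v=\mathbb E\langle Y_1,Y_2\rangle^2\le K^4\,\mathbb E(s_1^Ts_2)^4\le K^4\,\mathbb E(s_1^Ts_2)^2\le\Lambda K^3.
$$

Now expand

$$
r^2=\gamma^2+\frac1{N^2}\sum_i\|Y_i\|_F^2+\frac1{N^2}\sum_{i\ne j}\langle Y_i,Y_j\rangle+\frac2N\sum_i\langle Y_i,\bar M-I\rangle.
$$

The last two terms have mean zero and variances at most $2v/N^2$ and $4\gamma^2\sqrt v/N$. Both variances are $o((\alpha^\star)^4)$. Hence $r/(\sqrt2\alpha^\star)\to1$ in probability, and Theorem 6 applies. ∎

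**Remark 8.** Wiesel's cost $L^{\rm Wiesel}$ [3] is scale-invariant and satisfies $L=L^{\rm Wiesel}+\alpha(\tau-K\log\tau)$ with $\tau=\operatorname{Tr}(\Sigma^{-1}T)$. On a cone, the stationary points of $L$ are therefore those of $L^{\rm Wiesel}$ scaled to $\tau=K$. The set in Theorem 6(ii) is a cone. So the thresholds in Theorem 6 and Corollary 7 also hold for Wiesel's estimator, over admissible cones and up to scale.

### B. The Threshold for All Samples

Condition (2) holds for every sample exactly when $\alpha>K-1$. Uniqueness needs more.

**Theorem 9.** *For any $K\ge2$ and $N\ge1$, conditions (2) and (U) hold for all nonzero samples if and only if*

$$
\alpha\ge\alpha_K:=K\cos^3\Big(\frac13\arccos\Big(1-\frac2K\Big)\Big).
$$

*We have $K-0.71<\alpha_K<K-\frac23$. For $K-1<\alpha<\alpha_K$, property (U) fails on a nonempty open set of samples.*

*Proof.* Let $c$ be the cosine above, and put $p=1/(1+2c)\in(\frac13,0.37)$. The identity $4c^3-3c=1-2/K$ gives

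$$
K=\frac{4p^3}{3p-1},\qquad\alpha_K=\frac{(1-p)^3}{2(3p-1)}=K-\frac{1+3p^2}2.
$$

This proves the bounds on $\alpha_K$. Define the positive numbers $\mu=(1-2p)(1+p)$, $\nu=(1-2p-p^2)/2$ and $\bar q=K-1+\mu$. Direct expansion gives

$$
\begin{gathered}
K-1=\frac{\mu(1-2p)}{3p-1},\qquad\bar q=\frac{\mu p}{3p-1}=\alpha_K+\nu,\qquad\alpha_K-p=\frac{\nu(1+p)}{3p-1},\\
\mu-2\nu=p(1-p),\qquad\bar q^2+(K-1)p^2=K(K-1).
\end{gathered}\tag{9}
$$

*Sufficiency.* Let $\alpha\ge\alpha_K$, and suppose that $\mathcal R$ contains a concave point. Since $\|D\|_F^2\le K(K-1)<2\alpha_K^2$, Lemma 5 applies with $a=\alpha_K$.

The numbers $1+d_j$ are nonnegative and sum to $K$, so $\sum_j(1+d_j)h_j\le K$. By (7),

$$
0<q_1-K+1\le-\sum_{j>1}(1+q_j)h_j.
$$

Cauchy–Schwarz and (7) now give

$$
\psi(q_1)<\sum_{j>1}\varphi(q_j),\qquad\text{where}\quad\psi(x)=\frac{(x-K+1)^2}{x-a},\quad\varphi(x)=\frac{(1+x)^2}{a-x}.\tag{10}
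$$

Suppose first that $K=2$. Put $\omega=\sqrt{2-q_1^2}$ and $e=q_1-\omega$. Then $\varphi(q_2)\le\varphi(\omega)$, and (10) rearranges to

$$
a<\frac{q_1(1+\omega)^2+\omega(q_1-1)^2}{(1+\omega)^2+(q_1-1)^2}=\frac{(2+e)^{3/2}(2-e)^{1/2}}4\le\frac{3\sqrt3}4=\alpha_2,
$$

a contradiction.

Suppose now that $K\ge3$. By (9),

$$
\psi(\bar q)=(K-1)\varphi(p)=\frac{\mu^2}\nu,\qquad
\lambda:=\frac{\varphi'(p)}{2p}=-\frac{\psi'(\bar q)}{2\bar q}=\frac{(3p-1)(1-p)}{2\nu^2}>0.
$$

The convex function $\psi(x)+\lambda x^2$ on $x>a$ is therefore minimized at $\bar q$. For $\varphi$, we have the identity

$$
\varphi(x)-\varphi(p)-\lambda(x^2-p^2)=\lambda(x-p)^2\Big(\frac m{a-x}-1\Big),\qquad m=\frac{2p(1+a)^2}{(1+p)(1+2a-p)}.
$$

From $p<0.37$ and $a>2.29$, we get $m<0.55a$. For $j>1$,

$$
q_j^2\le K(K-1)-a^2<(a+0.21)^2-a^2<(0.44a)^2.
$$

Thus $a-q_j>m$, and $\varphi(q_j)\le\varphi(p)+\lambda(q_j^2-p^2)$. Summing and using (9),

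$$
\sum_{j>1}\varphi(q_j)\le\psi(\bar q)+\lambda(\bar q^2-q_1^2)\le\psi(q_1).
$$

This contradicts (10), and Theorem 4 gives (U).

*Necessity.* Let all samples equal $e_1$. If $\alpha\le K-1$, then (2) fails. If $K-1<\alpha<\alpha_K$, write $\alpha=K-1+t(\mu-\nu)$ with $0<t<1$.

For diagonal $\Sigma$, we have $D=\operatorname{diag}(K-1,-1,\dots,-1)$. Choose $\Sigma$ so that

$$
Q=\operatorname{diag}(K-1+t\mu,\,p,\dots,p).
$$

This is possible because $\mu>2\nu$ implies $\Delta=(Q+D)/(2\alpha)\prec I$. By (9), $\|Q\|_F<\|D\|_F$, so $\Sigma\in\mathcal R^-$.

Take $H=\operatorname{diag}(1,-ty,\dots,-ty)$ with $y=(3p-1)/\mu$. By (9), $(K-1)(1+p)y=\mu$ and $(K-1)(\alpha_K-p)y^2=\nu$. Hence (4) vanishes, and the equality case of (5) gives

$$
L''(\Sigma;X)=-t\nu+t^2(K-1)(\alpha-p)y^2<-t\nu+t^2\nu<0.
$$

So $\Sigma$ is a concave point in $\mathcal R^-$, and it remains one for all nearby samples. ∎

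## IV. Algorithms and Hardness

Under (2) and (U), every orbit of (3) is relatively compact and has only one possible limit point. The MM algorithm therefore converges to the global minimizer, on every admissible set and from every feasible starting point.

We now show that a failure of (U) always affects the global problem. Call $\Sigma\in\mathcal R^-$ *visible* if $\phi_\Sigma(t)=L(I+t(\Sigma-I))$ exceeds $L(\Sigma)$ for all $0\le t<1$. Visible points form an open set, because $\phi_\Sigma'<0$ near $t=1$ and there is a positive gap on the remaining compact interval.

**Lemma 10.** *If (2) holds and (U) fails, there is a visible concave point.*

*Proof.* By Theorem 4 and Lemma 2, $D_0\ne0$ and there is a concave point $A\in\mathcal R^-$. Let $m(\Sigma)=\max_{[0,1]}\phi_\Sigma'$. If $m(A)\le0$, then $A$ is visible.

Suppose that $m(A)>0$. Since $\nabla L(I)=-D_0$, we have $m(I+\varepsilon D_0)<0$ for small $\varepsilon>0$. By connectedness, some $B\in\mathcal R^-$ has $m(B)=0$. Thus $\phi_B'\le0$ on $[0,1]$, and it vanishes at some $t_0<1$. By analyticity,

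$$
\phi_B'(t_0+\tau)=-c\tau^k+O(\tau^{k+1}),\qquad c>0,\ k\ge1.
$$

The point $B_\tau=I+(t_0+\tau)(B-I)$ is visible for small $\tau>0$. The gradient at $B_0$ is nonzero, since $L(B_0)>L(B)$. We can therefore choose $X_\tau=B-I+O(\tau^k)$ with $L'(B_\tau;X_\tau)=0$. Then $L''(B_\tau;X_\tau)=-ck\tau^{k-1}+O(\tau^k)<0$. ∎

**Theorem 11.** *Fix samples, $T$ and $\alpha$ for which (2) holds and (U) fails.*

*(i) Some admissible triangle has a strict local minimizer that is not global. Some admissible set has a continuum of global minimizers.*

*(ii) If the fixed data are rational, the following problem is NP-hard. The input is a rational $\varepsilon>0$ in binary, and an admissible polytope $\mathcal C$ given by rational linear inequalities in $\Sigma$ and auxiliary variables. The output is $\min_{\mathcal C}L$ to within $\varepsilon$.*

*Proof.* We work in the original coordinates. By Lemma 10 and openness, there is a rational visible concave point $\Sigma_*$. Choose $X$, $V$ and $a>0$ with

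$$
L'(\Sigma_*;X)=0,\qquad L''(\Sigma_*;X)=-2a,\qquad L'(\Sigma_*;V)=a.
$$

For rational data these can all be taken rational. We use one observation twice: if $\mathcal B$ is a compact convex set of visible points, then $L$ has the same global minimizers on $\operatorname{conv}(\{T\}\cup\mathcal B)$ as on $\mathcal B$.

(i) For small $\delta>0$, put $A=\Sigma_*+\delta X$ and $B=\Sigma_*-2\delta X$. Then $L(B)<L(A)$, while $L'(A;B-A)>0$ and $L'(A;T-A)>0$. So $A$ is a strict local minimizer on $\operatorname{conv}\{T,A,B\}$ and is not global.

By the implicit function theorem, $L(\Sigma_*+\xi X+\zeta V)-L(\Sigma_*)$ has, near the origin, the sign of $\zeta-g(\xi)$. Here $g(\xi)=\xi^2+O(\xi^3)$ is analytic, hence convex near zero. Take for $\mathcal B$ the small cap $g(\xi)\le\zeta\le\delta$. Every point of its lower arc is a global minimizer.

(ii) By Taylor's theorem, there are rational constants $\delta_0,c_0>0$ with the following property. For $0<\delta\le\delta_0$ and $\xi,\zeta\in[0,1]$, the point $\Sigma=\Sigma_*+\delta\xi X+\delta^2\zeta V$ is visible, and

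$$
|L(\Sigma)-L(\Sigma_*)-a\delta^2(\zeta-\xi^2)|\le c_0\delta^3.\tag{11}
$$

Take a 3-SAT formula in $n$ variables with three literals per clause. Put $\xi_0=\zeta_0=0$, and for $1\le j\le n$ impose

$$
0\le b_j\le1,\qquad\max\{0,b_j+\xi_{j-1}-1\}\le w_j\le1,
$$

$$
\xi_j=\frac{8b_j+\xi_{j-1}}9,\qquad\zeta_j=\frac{64b_j+16w_j+\zeta_{j-1}}{81}.
$$

Represent literals by $b_j$ or $1-b_j$, and require each clause to sum to at least one. This linear system is feasible with $b_j=1/2$, and it implies $\xi_j,\zeta_j\in[0,1]$.

Let $m_j=\min\{b_j,1-b_j\}$ and $e_j=\zeta_j-\xi_j^2$. Since $b_j(1-b_j)\ge m_j/2$ and $w_j-b_j\xi_{j-1}\ge-m_j$,

$$
81e_j=64b_j(1-b_j)+16(w_j-b_j\xi_{j-1})+e_{j-1}\ge16m_j+e_{j-1}.
$$

A satisfying assignment, with $w_j=b_j\xi_{j-1}$, gives $e_n=0$. If the formula is unsatisfiable, every feasible point has some $m_j\ge1/3$, since otherwise rounding would satisfy all clauses. In that case $e_n\ge81^{-n}$.

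Set $\delta=\min\{\delta_0,\,81^{-n}a/(4c_0)\}$. Let $\mathcal C$ be the convex hull of $T$ and the feasible points $\Sigma_*+\delta\xi_nX+\delta^2\zeta_nV$. Homogenizing the system with one further variable in $[0,1]$ describes $\mathcal C$ in polynomial size.

Put $G=81^{-n}a\delta^2$. By (11), $\min_{\mathcal C}L-L(\Sigma_*)$ is at most $G/4$ for a satisfiable formula and at least $3G/4$ otherwise. The accuracy $\varepsilon=G/10$ has $O(n)$ bits, and $L(\Sigma_*)$ can be evaluated to that accuracy in polynomial time. This separates the two cases. ∎

## V. Examples

The first example can be checked by hand.

**Example 12.** Let $K=2$, $N=1$, $x_1=e_1$, $T=I$ and $\alpha=6/5$. This weight lies between the existence threshold $1$ and $\alpha_2\approx1.299$. On the segment $\Sigma=\operatorname{diag}(1+t,\,1-t/125)$, $0\le t\le50$,

$$
5\frac{dL}{dt}=\frac{t-5}{(1+t)^2}-\frac{625-11t}{(125-t)^2}.
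$$

The signs at $t=0,10,25,50$ are $-,+,-,+$, so the segment contains two local minimizers.

The constraint in Theorem 6(ii) depends on the sample. The next example attains the same constant $1/\sqrt2$ with a constraint chosen beforehand. For $K\ge3$ and $0<\eta\le1$, let $\mathcal C_\eta$ consist of the block diagonal matrices $\operatorname{diag}(1+a_1,\,1+a_2,\,I+Z)$, with $Z$ symmetric, such that for some $t\in[0,1]$,

$$
a_1,a_2\ge t,\qquad a_1+a_2=(2+\eta)t,\qquad\|Z\|_F\le t/\sqrt2.
$$

This set is compact and admissible for $T=I$.

**Theorem 13.** *There is a constant $c_\eta\ge1$, depending only on $\eta$, with the following property. For every sample with*

$$
c_\eta\kappa\le\alpha\le\frac r{\sqrt2(1+\eta)},
$$

*the cost $L$ has a local minimizer on $\mathcal C_\eta$ with $\Sigma_{11}>\Sigma_{22}$, and another with $\Sigma_{11}<\Sigma_{22}$.*

*Proof.* Put $\epsilon=\kappa/\alpha$. All implied constants below are absolute. Write $L=\ell+\alpha\operatorname{Tr}f(\Sigma)+\text{const}$, where $\ell$ is the cost at $\alpha=0$ and $f(\sigma)=\log\sigma+1/\sigma-1$.

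On $\mathcal C_\eta$, the eigenvalues lie in $[\frac14,3]$ and $\|\Sigma-I\|_F\le3$. The identity in (5) gives $\ell''(\Sigma;X)=O(\kappa)\|X\|_F^2$ there. Hence

$$
\ell(\Sigma)=\ell(I)-\langle D_1,Z\rangle+O(\kappa),
$$

where $D_1$ is the lower right block of $D_0$ of order $K-2$.

Put $z=\|D_1\|_F/\alpha$ and $E=D_1/\|D_1\|_F$. For large $c_\eta$, we have $z\ge(r-2\kappa)/\alpha\ge\sqrt2(1+\eta/2)$ and $\|E\|_2\le\epsilon$.

The function $\Phi(Z)=\operatorname{Tr}f(I+Z)-z\langle E,Z\rangle$ is convex on the ball $\|Z\|_F\le t/\sqrt2$, because $f$ is convex on $(0,2)$. At $Z_t=tE/\sqrt2$,

$$
\Phi(Z_t)=\frac{t^2}4-\frac{zt}{\sqrt2}+O(\epsilon),\qquad\Big\|\nabla\Phi(Z_t)+\Big(z-\frac t{\sqrt2}\Big)E\Big\|_F=O(\epsilon).
$$

Since $\langle E,Z-Z_t\rangle\le0$ on the ball, $Z_t$ minimizes $\Phi$ to within $O(\epsilon)$. Up to a constant and an error $O(\epsilon)$, the minimum of $L/\alpha$ over $Z$ is therefore

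$$
J(a_1,a_2)=f(1+a_1)+f(1+a_2)+\frac{t^2}4-\frac{zt}{\sqrt2}.
$$

On the hyperplane $a_1=a_2$, the bound $f'\le1/4$ gives $dJ/dt\le1+\eta/4-z/\sqrt2<0$. So the minimum of $J$ there is at $t=1$. It exceeds $J(1,1+\eta)=J(1+\eta,1)$ by

$$
2f(2+\eta/2)-f(2)-f(2+\eta),
$$

which is positive because $f$ is strictly concave on $[2,\infty)$.

For large $c_\eta$, the minimum of $L$ over each of the halves $a_1\ge a_2$ and $a_1\le a_2$ is thus attained off the hyperplane. Both minimizers are local minimizers on $\mathcal C_\eta$. ∎

Consider the setting of Corollary 7 with $\Sigma_0=T=I$, and fix $0<\varepsilon<1$. If $1+K/N\ll\alpha\le(1-\varepsilon)K/\sqrt{2N}$, then Theorem 13 applies to $\mathcal C_{\varepsilon/2}$ with probability tending to one. Uniqueness thus fails even though both the target and the constraint are correct.

## VI. Conclusion

We have determined how far the uniqueness and convergence guarantees of [1] extend to convex constraints containing the target. Over all samples, the threshold is exactly $\alpha_K$. For a given sample, the transition lies within $17\kappa$ of $r/\sqrt2$. With a correct target and $1\ll N\ll K^2$ elliptical samples, the condition $N>K/(1+\alpha)$ must be replaced, asymptotically, by $N>K^2/(2\alpha^2)$.

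The sufficient conditions apply to every admissible structure. The lower bounds concern the class as a whole, and a particular structure such as Toeplitz may need much less shrinkage. The hardness result concerns exponentially small errors and does not exclude efficient coarse approximation.

## Appendix: Proof of Theorem 4

Suppose that $\Sigma\in\mathcal R$ is a concave point with direction $X$. For small $\delta>0$, it is stationary on $\operatorname{conv}\{I,\Sigma\pm\delta X\}$ and is not a minimizer there. So (U) fails.

Conversely, suppose that $\mathcal R$ contains no concave point. By (2), every admissible set has a global minimizer, and it is stationary. If $D_0=0$, Lemma 2 gives (U). Assume $D_0\ne0$.

*Step 1: uniqueness on balls.* Let $\mathcal C$ be the intersection of $\mathbb S_{++}^K$ with a closed Frobenius ball that has center $O$ and contains $I$. We claim that every stationary point $A$ is a strict local minimizer and is isolated among the stationary points.

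If $\nabla L(A)=0$, then (4) gives $\alpha I-Q=\alpha W\succ0$. By (5), $L$ is strictly convex near $A$, and the claim follows.

Otherwise $A$ lies on the sphere, and $\nabla L(A)=\mu(O-A)$ with $\mu>0$. For a nonzero tangent vector $X$, the Hessian of the restriction of $L$ to the sphere is $L''(A;X)+\mu\|X\|_F^2$. This is positive, since $A\in\mathcal R$ is not a concave point. So $A$ is a nondegenerate minimum on the sphere, and $L$ increases inwards. The claim follows again.

Choose a small closed ball $\mathcal N$ about $A$ in which $A$ is the only stationary point and the strict minimizer. Choose $\varepsilon>0$ with $L>L(A)+\varepsilon$ on $\mathcal C\cap\partial\mathcal N$. The set

$$
\mathcal U_A=\{Y\in\mathcal C\cap\mathcal N:\ L(Y)<L(A)+\varepsilon\}
$$

is relatively open in $\mathcal C$. It is invariant under $\Psi$, because $L\le L(Y)$ on the segment from $Y$ to $\Psi(Y)$. Orbits in $\mathcal U_A$ therefore converge to $A$.

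Every orbit has a stationary limit point, so it enters some $\mathcal U_A$. The basins $\bigcup_{t\ge0}\Psi^{-t}(\mathcal U_A)$ are thus disjoint relatively open sets covering the connected set $\mathcal C$. Hence there is only one stationary point.

*Step 2: stationary points are global minimizers.* We show that

$$
A\in\mathcal R,\quad L(B)<L(A)\quad\Longrightarrow\quad L'(A;B-A)<0.\tag{12}
$$

Suppose not. The gradient at $A$ is nonzero, so a small change of $B$ makes $L'(A;B-A)>0$. By Lemma 2, a small change of $A$ then also makes $L'(A;I-A)>0$. Both changes can be made while keeping $L(B)<L(A)$.

For large $t$, the ball with center $A+t\nabla L(A)$ and with $A$ on its boundary contains $I$ and $B$. On this ball $A$ is stationary and is not a global minimizer, contrary to Step 1. This proves (12).

In particular, every stationary point of an admissible set is a global minimizer on that set.

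*Step 3: there is only one.* The function $L$ is analytic and has compact sublevel sets, so it is nonconstant on every segment. Its restriction to a line through $I$ has exactly one critical point. Indeed, all such points are minimizers by Step 2, and between two minimizers there would be a critical point of larger value.

Suppose that $A\ne B$ are stationary on an admissible set, with common value $c$. If $R(A)<0$, consider $A_t=A+t(B-A)$ for small $t>0$. It lies in $\mathcal R$, and analyticity gives $L(A_t)>c$ and $L'(A_t;B-A_t)>0$. This contradicts (12). Hence $R(A)=0$, and likewise $R(B)=0$.

Since the unconstrained minimizer is unique, it is not $B$. So $B$ is a limit of points where $L<c$, and (12) gives $L'(A;B-A)\le0$. Stationarity forces equality, and the same holds with $A$ and $B$ exchanged. Thus both points are critical for the restriction of $L$ to the affine hull $\Pi$ of $I,A,B$. It follows that $\Pi$ is a plane.

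Let $\mathcal Z$ be the set of critical points of $L|_\Pi$. By Step 2, it is the compact set of minimizers on $\Pi$. It meets each line through $I$ at most once, so $I\notin\mathcal Z$. The map $\pi$ from $\mathcal Z$ to the circle of lines through $I$ in $\Pi$ is therefore continuous and injective.

For $Y\in[A,B]$, let $Y'$ be the critical point on the line through $I$ and $Y$. If $L(Y')>c$, then (12) applied to $A$ and to $B$ gives $L'(Y';Y-Y')<0$, which is impossible. So $Y'\in\mathcal Z$, and $\mathcal Z$ is infinite.

The gradient of $L$ is a rational function, so $\mathcal Z$ is locally a real algebraic set of dimension at most one. Through each non-isolated point of such a set passes a branch homeomorphic to an open interval [15, Lemma 3.3]. The non-isolated points of $\mathcal Z$ thus form a nonempty compact set whose image under $\pi$ is open. That image is the whole circle.

Hence $\pi^{-1}$ selects, continuously, a point other than $I$ on every line through $I$ in $\Pi$. Rotating the line through a half turn reverses the signed distance of this point from $I$, so the distance vanishes somewhere. This contradiction proves (U). ∎
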